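\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newenvironment{sqremark}{\begin{rem}}{\hfill$\blacksquare$\end{rem}}

\title{A short proof of convergence for deep kernel hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

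\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Dupret,
Hainaut and Motte for deep kernel hedging with random Fourier features. The
theorem states that, almost surely, the optimal values converge and all
accumulation points of the optimal kernel parameters and strategies solve the
exact problem. We separate two convex sets in finite dimension and complete a
square. The resulting inequality solves the hedging problem for a fixed kernel
and shows that its value and its solution are continuous in the kernel. A law of
large numbers then gives the theorem. The proof needs no moment of the spectral
measure, and it applies unchanged to CVaR hedging and to quadratic hedging with a
learned initial price.
\end{abstract}

\noindent\textsc{Keywords:} Hedging, Deep kernel learning, Random Fourier
features, Convex duality, Stability.

\section{Introduction}

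In an incomplete market, a hedge is chosen by minimizing a measure of the risk
that trading cannot remove. Deep hedging \citep{buehler2019} performs this
minimization on sample paths, over a class of neural networks. For situations in
which few paths are available, \citet{dupret2026} propose to minimize instead
over a reproducing kernel Hilbert space (RKHS) whose kernel is itself learned, in
the sense of \citet{wilson2016}. To make training affordable, they replace this
kernel by $D$ random Fourier features (RFF) \citep{rahimi2007}. Their main
theorem \citep[Theorem~3.4]{dupret2026} justifies the replacement as
$D\to\infty$.

The difficulty is that the approximate strategies belong to spaces that change
with $D$ and with the kernel parameter. The original proof first treats a fixed
kernel by weak compactness and orthogonal decomposition. It obtains convergence
of the values from a uniform tail bound for RFF and a change of variables by
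square roots of Gram matrices. A separate argument handles the strategies: they
are shown to be bounded and equicontinuous, a limit is extracted by the
Arzel\`a--Ascoli theorem, and a positivity criterion
\citep[Theorem~3.11]{paulsen2016} places this limit in the right RKHS and bounds
its norm. We know of no other proof of the theorem.

The closest results outside hedging concern stability under a change of kernel.
Ridge regression and the hinge loss are treated by \citet{cortes2010} and, for
RFF, by \citet{sutherland2015}. Extending \citet{christmann2018},
\citet{kohler2022} bound the uniform distance between the minimizers for two
kernels when the loss is convex and Lipschitz. Their proof uses a subgradient
form of the representer theorem and an auxiliary problem in the RKHS of the
averaged kernel. These results give explicit bounds, which we do not seek. They
do not apply as stated to hedging, where the loss need not be Lipschitz and acts
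on a sum of evaluations along a path.

We also proceed through continuity in the kernel, but we only ever use
\emph{one} coefficient vector, that of the limit problem. We insert this vector
into each approximate problem and show that it is nearly optimal there. Since the
limit strategy is known from the start, it does not have to be extracted or
identified, and no a priori bound on the approximate strategies is required. More
precisely, we:
\begin{itemize}
\item prove one inequality (Lemma~\ref{lem:key}) that gives existence, uniqueness
and the representer formula for a fixed kernel, as well as continuity of the
value and of the strategy in the kernel;
\item deduce the full convergence theorem (Theorem~\ref{thm:main}), including
existence of the minimizers, without weak compactness, matrix square roots,
equicontinuity or an RKHS membership criterion;
\item obtain by the same proof the CVaR and learned-price versions of the
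theorem, which are the criteria used in the algorithms of \citet{dupret2026}.
\end{itemize}

The ingredients are classical, and our contribution is their combination. The
separation step is the usual proof of Fenchel's duality theorem
\citep[Theorem~31.1]{rockafellar1970}. Convex analysis is applied to representer
theorems by \citet{devito2004} and to kernel learning by \citet{micchelli2005}
and \citet{argyriou2005}. Moving a dual solution between an exact and a
randomized problem is the idea of dual random projection \citep{zhang2013}, where
it is moved in the opposite direction. The minimization over the kernel parameter
follows the standard argument for the maximum theorem \citep{berge1963}. Beyond
elementary analysis and probability, we quote only the separation of convex sets
in finite dimension and Hoeffding's inequality.

Section~\ref{sec:kernels} introduces the kernels and their feature maps.
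Section~\ref{sec:hedging} treats in turn the problem with a fixed kernel, the
existence of an optimal hedge and the convergence theorem.
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains
the three remaining proofs.

\section{Deep kernels and feature maps}\label{sec:kernels}

Let $\X\subset\R^d$ be the set of market states, $\Theta\subset\R^m$ the set of
kernel parameters, and $\psi_\theta:\X\to\R^p$ the learned representation. We
write $\|\cdot\|_\infty$ for the uniform norm on $\X$ or on $\X\times\X$. The
following assumption is in force throughout.

\begin{assumption}\label{ass}
The sets $\X$ and $\Theta$ are nonempty and compact, and
$(\theta,x)\mapsto\psi_\theta(x)$ is continuous.
\end{assumption}

Given a probability measure $p_K$ on $\R^p$, the base kernel and the deep kernel
are
\[
K(z,z'):=\E_{w\sim p_K}\bigl[\cos\bigl(w^\top(z-z')\bigr)\bigr],
\qquad
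K_\theta(x,x'):=K\bigl(\psi_\theta(x),\psi_\theta(x')\bigr).
\]
This is the spectral form of the normalized shift-invariant kernels used by
\citet{dupret2026}. One definition lets us handle these kernels and their
approximations together.

\begin{defn}[Feature map]
A \emph{feature map} is a continuous map $\Phi$ from $\X$ to a real Hilbert space
$\Hs_\Phi$. Its kernel is $K_\Phi(x,x'):=\langle\Phi(x),\Phi(x')\rangle$. For
$h\in\Hs_\Phi$, we denote by $\langle h,\Phi\rangle\in C(\X)$ the function
$x\mapsto\langle h,\Phi(x)\rangle$.
\end{defn}

The \emph{exact} feature map is $\Phi_\theta(x):=K_\theta(\cdot,x)$, with values
in the RKHS $\Hs_{K_\theta}$. By the reproducing property,
$\langle\phi,\Phi_\theta\rangle=\phi$ for $\phi\in\Hs_{K_\theta}$, and the kernel
of $\Phi_\theta$ is $K_\theta$. The map $\Phi_\theta$ is continuous because
$K_\theta$ is.

For each $D\geq1$, let $(w_j,b_j)_{j=1}^D$ be i.i.d.\ with law
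$p_K\otimes\mathcal U(0,2\pi)$. This sample is shared by all $\theta$. The
samples for different $D$ may be nested, independent, or coupled in any other
way. The \emph{RFF} feature map is
\[
y_{\theta,D}(x):=\sqrt{\frac2D}\,
\Bigl(\cos\bigl(w_j^\top\psi_\theta(x)+b_j\bigr)\Bigr)_{j=1}^D\in\R^D,
\]
and we denote its kernel by $\widetilde K_{\theta,D}$.

\section{Deep kernel hedging}\label{sec:hedging}

The data are $N$ fixed paths observed at dates $t_0<\dots<t_n=T$. Along path $i$,
let $X^i_{t_k}\in\X$ be the market state, $G^i_{t_{k+1}}\in\R$ the terminal gain
from holding one unit of the risky asset between $t_k$ and $t_{k+1}$, $Y^i$ the
liability, and $B^i_T>0$ the terminal value of the cash account. For an initial
capital $v_0$ and a convex loss $\mathcal L:\R\to\R$, define the gains
$L\phi\in\R^N$ of a strategy $\phi\in C(\X)$ and the risk of a gain vector
$v\in\R^N$ by
\begin{equation}\label{eq:ell}
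(L\phi)_i:=\sum_{k=0}^{n-1}G^i_{t_{k+1}}\phi(X^i_{t_k}),
\qquad
\ell(v):=\frac1N\sum_{i=1}^N\mathcal L\bigl(Y^i-B^i_Tv_0-v_i\bigr).
\end{equation}
The map $L:C(\X)\to\R^N$ is linear and continuous. Of $\ell$, we use only that it
is a real-valued convex function on $\R^N$. In particular, it is continuous and
has an affine minorant.

Fix $\lambda>0$. The \emph{inner problem} for a feature map $\Phi$ is
\[
W(\Phi):=\inf_{h\in\Hs_\Phi}\J_\Phi(h),
\qquad
\J_\Phi(h):=\ell\bigl(L\langle h,\Phi\rangle\bigr)+\lambda\|h\|^2 .
\]
The functional $\J_\Phi$ is continuous, and $W(\Phi)$ is finite because of the
affine minorant. The exact and RFF hedging problems of \citet{dupret2026} are,
respectively,
\begin{align}
\V&:=\inf_{\theta\in\Theta,\ \phi\in\Hs_{K_\theta}}
\Bigl\{\ell(L\phi)+\lambda\|\phi\|_{\Hs_{K_\theta}}^2\Bigr\}
=\inf_{\theta\in\Theta}W(\Phi_\theta),\label{eq:exact}\\
\V_D&:=\inf_{\theta\in\Theta,\ \bm\beta\in\R^D}
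\Bigl\{\ell\bigl(L(\bm\beta^\top y_{\theta,D})\bigr)
+\lambda\|\bm\beta\|_2^2\Bigr\}
=\inf_{\theta\in\Theta}W(y_{\theta,D}).\label{eq:rff}
\end{align}

\subsection{A representer inequality for the inner problem}

A coefficient vector $\bm\alpha\in\R^N$ can be used with any feature map $\Phi$,
by setting
\[
u_\Phi(\bm\alpha):=\sum_{i=1}^N\alpha_i\sum_{k=0}^{n-1}
G^i_{t_{k+1}}\Phi(X^i_{t_k})\in\Hs_\Phi .
\]
By the definition of $L$,
\begin{equation}\label{eq:adjoint}
\langle h,u_\Phi(\bm\alpha)\rangle=\bm\alpha^\top L\langle h,\Phi\rangle,
\qquad h\in\Hs_\Phi .
\end{equation}

\begin{lem}[Representer inequality]\label{lem:key}
For each feature map $\Phi$, there is $\bm\alpha\in\R^N$ such that, for every
feature map $\Phi'$ and every $h\in\Hs_{\Phi'}$,
\begin{equation}\label{eq:key}
\J_{\Phi'}(h)\ \geq\ W(\Phi)+\lambda\bigl(\|u\|^2-\|u'\|^2\bigr)
+\lambda\|h-u'\|^2,
\end{equation}
where $u:=u_\Phi(\bm\alpha)$ and $u':=u_{\Phi'}(\bm\alpha)$. In particular, $u$
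is the unique minimizer of $\J_\Phi$.
\end{lem}

\begin{proof}
The subsets
\[
\bigl\{(v,t):t>\ell(v)\bigr\}
\qquad\text{and}\qquad
\bigl\{(L\langle h,\Phi\rangle,t):h\in\Hs_\Phi,\
t\leq W(\Phi)-\lambda\|h\|^2\bigr\}
\]
of $\R^{N+1}$ are nonempty and convex, and they are disjoint by the definition of
$W(\Phi)$. Any two such sets lie in opposite closed half-spaces of some
hyperplane \citep[Theorem~11.3]{rockafellar1970}. The first set contains an
upward half-line over every $v$. Hence the hyperplane is the graph of an affine
function, which we write as $v\mapsto a-2\lambda\bm\alpha^\top v$, and the first
set lies above it. By \eqref{eq:adjoint}, the separation reads
\[
\ell(v)\geq a-2\lambda\bm\alpha^\top v\quad(v\in\R^N),
\qquad
a-2\lambda\langle h,u\rangle\geq W(\Phi)-\lambda\|h\|^2\quad(h\in\Hs_\Phi).
\]
The second inequality at $h=u$ gives $a\geq W(\Phi)+\lambda\|u\|^2$. For
$h\in\Hs_{\Phi'}$, the first inequality at $v=L\langle h,\Phi'\rangle$ gives
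\[
\J_{\Phi'}(h)\geq a-2\lambda\langle h,u'\rangle+\lambda\|h\|^2
=a-\lambda\|u'\|^2+\lambda\|h-u'\|^2 .
\]
This proves \eqref{eq:key}. For $\Phi'=\Phi$, it says that
$\J_\Phi(h)\geq W(\Phi)+\lambda\|h-u\|^2$. Every minimizing sequence therefore
converges to $u$. Since $\J_\Phi$ is continuous, $u$ is its unique minimizer.
\end{proof}

We write $\phi^\star(\Phi):=\langle u,\Phi\rangle$ for the optimal strategy of
the inner problem.

\subsection{Continuity and existence of an optimal hedge}

When the kernels of $\Phi$ and $\Phi'$ are close, the middle term in
\eqref{eq:key} is small and $\J_{\Phi'}(u')$ is close to $W(\Phi)$. The last term
then forces the minimizer of $\J_{\Phi'}$ to be close to $u'$. This gives the
next lemma.

\begin{lem}[Continuity in the kernel]\label{lem:cont}
Let $\Phi,\Phi^1,\Phi^2,\dots$ be feature maps, possibly into different Hilbert
spaces. If $\|K_{\Phi^r}-K_\Phi\|_\infty\to0$, then
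\[
W(\Phi^r)\to W(\Phi)
\qquad\text{and}\qquad
\|\phi^\star(\Phi^r)-\phi^\star(\Phi)\|_\infty\to0 .
\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:cont}.
\end{proof}

\begin{prop}[Existence]\label{prop:exist}
The infima in \eqref{eq:exact} and \eqref{eq:rff} are attained.
\end{prop}

\begin{proof}
Both $K_\theta(x,x')$ and $\widetilde K_{\theta,D}(x,x')$ are uniformly
continuous on the compact set $\Theta\times\X\times\X$. By Lemma~\ref{lem:cont},
$W(\Phi_\theta)$ and $W(y_{\theta,D})$ are continuous in $\theta$, so they attain
their minima on $\Theta$. The inner infima are attained by Lemma~\ref{lem:key}.
\end{proof}

\subsection{Convergence of the random Fourier feature hedge}

The only probabilistic input is a uniform law of large numbers. We prove it by a
finite net, as in \citet{rahimi2007}, truncating the Lipschitz constant. That no
moment condition is needed is familiar from empirical characteristic functions
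\citep{feuerverger1977}.

\begin{prop}[Uniform approximation]\label{prop:lln}
Almost surely,
$\sup_{\theta\in\Theta}\|\widetilde K_{\theta,D}-K_\theta\|_\infty\to0$ as
$D\to\infty$.
\end{prop}

\begin{proof}
See Appendix~\ref{app:lln}.
\end{proof}

\begin{thm}[Convergence of values and strategies]\label{thm:main}
Under Assumption~\ref{ass}, the following holds with probability one. For each
$D$, let $(\theta_D^\star,\bm\beta_D^\star)$ be any minimizer of \eqref{eq:rff},
and set $\phi_D^\star:=(\bm\beta_D^\star)^\top y_{\theta_D^\star,D}$. Then:
\begin{enumerate}
\item[(i)] $\V_D\to\V$;
\item[(ii)] the sequence $(\theta_D^\star,\phi_D^\star)_{D\geq1}$ is relatively
compact in $\Theta\times C(\X)$, and each of its accumulation points is a global
minimizer of \eqref{eq:exact};
\item[(iii)] if \eqref{eq:exact} has only one minimizer
$(\theta^\star,\phi^\star)$, then $\theta_D^\star\to\theta^\star$ and
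$\|\phi_D^\star-\phi^\star\|_\infty\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{sqremark}
Theorem~\ref{thm:main} contains Theorem~3.4 of \citet{dupret2026}, which assumes
in addition that $\mathcal L$ is bounded below, that $K(\cdot,0)$ is integrable
and that $p_K$ has a finite second moment. The exponential tail bound in their
Proposition~3.1 is not part of that theorem, and we neither use nor reprove it.
\end{sqremark}

\subsection{Quadratic and CVaR hedging}

The algorithms of \citet{dupret2026} optimize one additional scalar, so their
objectives are not of the form \eqref{eq:ell}. Minimizing over this scalar first
leaves a real-valued convex function $\ell$, which is all that our proofs use.

\subsubsection{Quadratic hedging}

Let $\mathbf Y:=(Y^i)_{i=1}^N$ and $\mathbf B:=(B_T^i)_{i=1}^N$, and let $P$ be
the orthogonal projection onto $\mathbf B^\perp$. Learning the initial price
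corresponds to
\[
\ell(v)=\min_{v_0\in\R}\frac1N\|\mathbf Y-v_0\mathbf B-v\|_2^2
=\frac1N\|P(\mathbf Y-v)\|_2^2,
\]
so Theorem~\ref{thm:main} applies. The learned price
$\mathbf B^\top(\mathbf Y-L\phi_D^\star)/\|\mathbf B\|_2^2$ converges whenever
the strategies do.

\subsubsection{CVaR hedging}

Fix $v_0$ and a tail probability $\tilde\alpha\in(0,1)$. With the hedging errors
$e_i:=Y^i-B_T^iv_0-v_i$, the CVaR criterion is
\[
\ell(v)=\inf_{\zeta\in\R}
\Bigl\{\zeta+\frac1{\tilde\alpha N}\sum_{i=1}^N(e_i-\zeta)_+\Bigr\}.
\]
It is convex, as a partial infimum of a jointly convex function. It is finite,
because it lies between the mean and the maximum of the $e_i$. Hence
Theorem~\ref{thm:main} applies here as well.

\section{Conclusion}\label{sec:conclusion}

An affine minorant of the risk does not involve the kernel. The minorant that
certifies optimality of the exact hedge therefore gives a lower bound for every
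approximate problem, and this bound controls values and strategies together. Like
the original theorem, our result concerns global minimizers for a fixed dataset
and a fixed $\lambda>0$. It does not address the iterates of stochastic gradient
training, or a joint limit in $D$ and $N$.

\section{Appendix}

\subsection{Proofs}\label{app:proofs}

\subsubsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

\begin{proof}
Take $\bm\alpha$ and $u$ from Lemma~\ref{lem:key} for the limit $\Phi$, and set
$u_r:=u_{\Phi^r}(\bm\alpha)$. Since $\bm\alpha$ is fixed,
\[
f_r:=\langle u_r,\Phi^r\rangle
=\sum_{i,k}\alpha_iG^i_{t_{k+1}}K_{\Phi^r}(X^i_{t_k},\cdot)
\ \longrightarrow\ \langle u,\Phi\rangle=\phi^\star(\Phi)
\quad\text{uniformly}.
\]
By \eqref{eq:adjoint}, $\|u_r\|^2=\bm\alpha^\top Lf_r\to\|u\|^2$, and hence
$\J_{\Phi^r}(u_r)=\ell(Lf_r)+\lambda\|u_r\|^2\to\J_\Phi(u)=W(\Phi)$. Applying
\eqref{eq:key} to the minimizer $h_r$ of $\J_{\Phi^r}$ yields
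\[
W(\Phi)+o(1)+\lambda\|h_r-u_r\|^2
\ \leq\ W(\Phi^r)\ \leq\ \J_{\Phi^r}(u_r)\ =\ W(\Phi)+o(1).
\]
Thus $W(\Phi^r)\to W(\Phi)$ and $\|h_r-u_r\|\to0$. By Cauchy--Schwarz,
\[
\|\phi^\star(\Phi^r)-f_r\|_\infty
\leq\|h_r-u_r\|\,\|K_{\Phi^r}\|_\infty^{1/2}\to0 .\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:lln}}\label{app:lln}

\begin{proof}
Write $\E$ for the mean under $p_K\otimes\mathcal U(0,2\pi)$ and $\E_D$ for the
mean over the sample $(w_j,b_j)_{j=1}^D$. For a measurable $f$ with $|f|\leq M$,
the inequality of \citet{hoeffding1963} states that
$\mathbb P(|\E_Df-\E f|>\varepsilon)\leq2e^{-D\varepsilon^2/(2M^2)}$. By
Borel--Cantelli, $\E_Df\to\E f$ almost surely, however the samples are coupled.

Let $\mathcal Z$ be the compact set $\{\psi_\theta(x):\theta\in\Theta,\ x\in\X\}$.
For $s=(z,z')\in\mathcal Z^2$, put
\[
f_s(w,b):=2\cos(w^\top z+b)\cos(w^\top z'+b)
=\cos\bigl(w^\top(z-z')\bigr)+\cos\bigl(w^\top(z+z')+2b\bigr).
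\]
At $s=(\psi_\theta(x),\psi_\theta(x'))$, we have
$\E_Df_s=\widetilde K_{\theta,D}(x,x')$ and $\E f_s=K_\theta(x,x')$. If
$\|s-\bar s\|_2\leq\delta$, then
$|f_s-f_{\bar s}|\leq\rho_\delta:=4\min\{1,\delta\|w\|_2\}$. For a finite
$\delta$-net $\mathcal N_\delta$ of $\mathcal Z^2$, it follows that
\[
\sup_{\theta\in\Theta}\|\widetilde K_{\theta,D}-K_\theta\|_\infty
\leq\max_{s\in\mathcal N_\delta}|\E_Df_s-\E f_s|+\E_D\rho_\delta+\E\rho_\delta .
\]
The right-hand side tends to $2\E\rho_\delta$ almost surely. Let
$\delta\downarrow0$ along a sequence; then $\E\rho_\delta\to0$ by dominated
convergence.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix an outcome for which the convergence in Proposition~\ref{prop:lln} holds.
Since $\Theta$ is compact, every subsequence has a further subsequence along
which $\theta_D^\star$ tends to some $\bar\theta\in\Theta$. Along it,
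\[
\|\widetilde K_{\theta_D^\star,D}-K_{\bar\theta}\|_\infty
\leq\sup_{\theta\in\Theta}\|\widetilde K_{\theta,D}-K_\theta\|_\infty
+\|K_{\theta_D^\star}-K_{\bar\theta}\|_\infty\to0 .
\]
As $\bm\beta_D^\star$ solves the inner problem for $y_{\theta_D^\star,D}$,
Lemma~\ref{lem:cont} gives $\V_D\to W(\Phi_{\bar\theta})$ and
$\phi_D^\star\to\phi^\star(\Phi_{\bar\theta})$ uniformly. For every fixed
$\theta\in\Theta$, the same lemma gives
\[
\V_D\leq W(y_{\theta,D})\to W(\Phi_\theta).
\]
Hence $W(\Phi_{\bar\theta})=\inf_\theta W(\Phi_\theta)=\V$, so
$(\bar\theta,\phi^\star(\Phi_{\bar\theta}))$ is a global minimizer of
\eqref{eq:exact}.

Every subsequence thus has a further subsequence along which $\V_D\to\V$ and
$(\theta_D^\star,\phi_D^\star)$ converges in $\Theta\times C(\X)$ to a global
minimizer. This proves (i), (ii) and (iii).
\end{proof}

\end{document}
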